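# SHARP SAMPLE SIZES FOR ROBUST EMPIRICAL RISK MINIMIZATION ON G-SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pęski showed that empirical risk minimization (ERM) is robustly consistent when the G-dimension of the family of models contains a generic set $S$ and a fixed fraction of the world is sampled. This paper finds how fast that fraction may vanish. For every locally generated transitive group action and every generic $S$, it gives an explicit threshold that is necessary and sufficient for ERM to be consistent on all such families. In the $n\times n$ Netflix problem with no shattered $d\times d$ rectangle, the threshold is $n^{2-2/(d+1)}$ observations, whereas the higher-arity Sauer–Shelah argument gives $n^{2-1/d}$. The sufficient condition extends to compact outcome spaces. The threshold can be lowered by discarding observations in a region chosen before any outcome is seen, and the resulting exponent is determined for boxes in every dimension.

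*Key words and phrases.* Statistical learning theory, empirical risk minimization, group actions, hypergraph containers.

## 1. INTRODUCTION

A statistician observes the outcomes of a random sample of instances and picks, from a family $\mathcal M$, the model that fits them best. She wants this model to be nearly the best on the whole population, however badly $\mathcal M$ is specified. Observations are costly, so she needs to know how many to collect.

When the instances have structure, as customer–movie pairs do, natural families have infinite VC-dimension. Pęski (n.d.) describes such structure by a group $G$ acting on the instances. His main theorem concerns families that shatter no copy of a fixed *generic* set $S$. It shows that any fixed fraction of a large world is enough for ERM.

This paper replaces the fixed fraction by the exact order of the required fraction. Let $V$ index the world, and let $c_V(T)$ count the copies of $T$ in $V$. Define

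$$p_S(V)=\max_{T\subseteq S,\ |T|\ge 2}\left(\frac{|V|}{c_V(T)}\right)^{1/(|T|-1)}. \tag{1.1}$$

The main result (Theorems 1 and 2) is that ERM with sampling fraction $\gamma$ is robustly consistent for all these families **if and only if** $\gamma/p_S(V)\to\infty$. There is no logarithmic gap, and Pęski's exponential bound on the probability of failure is preserved.

Below this threshold, ERM may overfit in a region where all models almost agree. Ignoring the observations in that region leads to a second threshold $q_S(V)$, which can be polynomially smaller (Theorem 3). The same result covers ordinary ERM when some model is exactly correct.

Section 2 sets up the model and Section 3 gives examples. Sections 4 and 5 state the results for binary and compact outcomes. Section 6 applies them to product actions. Section 7 and the Appendix contain the remaining proofs.

### 1.1. Earlier results and methods

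Let $\operatorname{ex}(V,S)$ be the largest size of a subset of $V$ that contains no copy of $S$. This number bounds the VC-dimension of $\mathcal M$ on $V$. The classical theory therefore gives consistency when the sample is much larger than $\operatorname{ex}(V,S)$ (Vapnik and Chervonenkis 1971; Boucheron, Bousquet, and Lugosi 2005).

For products, $\operatorname{ex}(V,S)$ is a Zarankiewicz number, and the corresponding Sauer–Shelah lemma is due to Chernikov, Palacín, and Takeuchi (2019). Coregliano and Malliaris (2025) characterize uniform convergence and learnability on products when a fixed fraction of the entries is revealed. These are the closest results to Pęski's theorem that we know. In large worlds, the sample size $p_S(V)|V|$ is at most $4\operatorname{ex}(V,S)$, and it can be polynomially smaller.

The proofs borrow several ideas. That uniform convergence depends on the shattered subsets *of the sample* goes back to Vapnik and Chervonenkis (1971) and Steele (1978). For hypergraphs, (1.1) is the threshold in the random Turán theorems of Conlon and Gowers (2016) and Schacht (2016). We reach it by the container method (Balogh, Morris, and Samotij 2015; Saxton and Thomason 2015), using the algorithm of Campos and Samotij (2024). The chains used for Theorem 3 are modelled on the ladders of graph bootstrap percolation (Balogh, Bollobás, and Morris 2012). Here they must work for an arbitrary group action, with a different omitted configuration on each copy of $S$.

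### 1.2. Example: Netflix recommendation problem

Take $n$ customers and $n$ movies, and suppose that $\mathcal M$ shatters no $d\times d$ rectangle. At fixed accuracy, the sample sizes are as follows.

| | $d=2$ | $d=3$ | any $d\ge2$ |
|---|---|---|---|
| Pęski's theorem (any fixed $\gamma>0$) | $\gamma n^2$ | $\gamma n^2$ | $\gamma n^2$ |
| Bound through $\operatorname{ex}(V,S)$ | $n^{3/2}$ | $n^{5/3}$ | $n^{2-1/d}$ |
| **ERM, exact order** | $n^{4/3}$ | $n^{3/2}$ | $n^{2-2/(d+1)}$ |
| **Trimmed or correctly specified ERM, exact exponent** | $n^{1+o(1)}$ | $n^{10/7+o(1)}$ | $n^{2-(2d-2)/(d^2-2)+o(1)}$ |

The second row uses the bound of Kővári, Sós, and Turán (1954). That bound is attained for $d=2,3$ (see Brown 1966), so the third row cannot be obtained by bounding the VC-dimension on the whole world.

The lower bounds concern the worst family for a given $S$, and in the last row also the worst way of breaking ties. They are statements about ERM, and other learning rules may do better. On products, for instance, one can minimize over a net supplied by the packing lemma described by Chernikov and Towsner (2025).

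## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

The setting is Pęski's. The instance space is $I\times\Xi$, where $I$ is an infinite set of indices and $\Xi$ is a nonempty set of observable characteristics. A model is a map $\theta:I\times\Xi\to Y$, and $\mathcal M$ is a nonempty family of models. Unless stated otherwise, $Y=\{0,1\}$ and the loss is $l(y,y')=|y-y'|$.

A *world indexed by* a finite $V\subseteq I$ consists of characteristics $\xi:V\to\Xi$ and outcomes $\omega:V\to Y$. Given the world, abbreviate $\theta(i,\xi(i))$ to $\theta(i)$ and put $N=|V|$. For $J\subseteq V$, let

$$\mathcal L_J(\theta)=\sum_{i\in J}l(\theta(i),\omega(i)).$$

The *risk* is $R(\theta)=\mathcal L_V(\theta)/N$, and the *excess risk* is $R(\theta)-\inf_{\mathcal M}R$. The sample $Z$ is a uniformly random $m$-element subset of $V$, where $1\le m\le N$, and $\gamma=m/N$. An *empirical risk minimizer* minimizes $\mathcal L_Z$ over $\mathcal M$.

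### 2.2. Permutations

A group $G$ acts transitively on $I$. The sets $g\cdot T$ are the *copies* of $T$. A nonempty finite set $V$ is *local* if, for every $T\subseteq V$, the group $G_V=\{g:g\cdot V=V\}$ acts transitively on the copies of $T$ in $V$.

The action is assumed to be *locally generated*: there are local sets $I_1\subseteq I_2\subseteq\cdots$ such that each finite set has a copy in some $I_n$. Copies of local sets are local, so each finite set lies in a local set.

A statement holds *for all large local $V$* if there is a finite $U$ such that it holds for every local $V$ containing a copy of $U$. Such a statement applies to all worlds sufficiently far along any of Pęski's acceptable sequences. Throughout, $U$ and the constants may depend on the action, on $S$, and on the stated parameters. They never depend on $\mathcal M$ or on the world.

### 2.3. Dimension and thresholds

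Given $\xi$, a set $T$ is *shattered* if the models realize all of $\{0,1\}^T$. Write $S\in\dim_G\mathcal M$ if no copy of $S$ is shattered under any $\xi$.

A finite $S$ is *generic* if, for every $\alpha>0$, there is a local $U$ in which every subset of size at least $\alpha|U|$ contains a copy of $S$.

Put $s=|S|$. If a singleton belongs to $\dim_G\mathcal M$, all models coincide, so we assume $s\ge2$. The first threshold is (1.1). For $s\ge3$, the second is

$$q_S(V)=\max\left\{\left(\frac{N}{c_V(S)}\right)^{1/(s-2)},\ \max_{T\subsetneq S,\ |T|\ge2}\left(\frac{N}{c_V(T)}\right)^{1/(|T|-1)}\right\}. \tag{2.1}$$

Taking $|T|=2$ shows that both thresholds are at least $1/N$. The following facts are proved in Appendix A. Part (a) is a form of Pęski's Corollary 3.

**Lemma 1.** *Let $S$ be generic.*

*(a) For each $\alpha\in(0,1]$ there is $\beta\in(0,1]$ such that, for all large local $V$, every $D\subseteq V$ with $|D|\ge\alpha N$ satisfies $c_D(S)\ge\beta c_V(S)$.*

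*(b) For each $\alpha>0$ and all large local $V$, we have $p_S(V)\le4\operatorname{ex}(V,S)/N<\alpha$. If $s\ge3$, also $q_S(V)\le p_S(V)$.*

*(c) Let $Q$ be a uniformly random copy of $S$ in a local $V$. Then $\mathbb P(i\in Q)=s/N$ for $i\in V$, and $\mathbb P(T\subseteq Q)\le2^s/c_V(T)$ for $T\subseteq V$. The latter probability is zero unless $T$ is a copy of a subset of $S$.*

## 3. EXAMPLES

The symbol $\asymp$ denotes equality up to positive factors depending only on the action and $S$.

**3.1. Symmetric group.** All nonempty finite sets are local and generic, and $c_V(T)=\binom N{|T|}$. Hence $p_S(V)N\asymp1$. Theorem 1 thus recovers the classical fact that the sample need not grow with the world.

**3.2. Netflix and the marriage market.** Let $G$ permute rows and columns separately. Let $V$ be an $n_1\times n_2$ rectangle and $S$ a $2\times2$ rectangle. A subset of $S$ meeting $a$ rows and $b$ columns has $\asymp n_1^an_2^b$ copies, so

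$$p_S(V)N\asymp n_1+n_2+(n_1n_2)^{2/3}.$$

**3.3. Bundles of products.** Let $V$ consist of the $k$-element subsets of $n$ products, and let $G$ permute the products. Every $k$-partite $S$ is generic (Erdős 1964). If $w(T)$ is the number of products appearing in $T$, then

$$p_S(V)\asymp\max_{T\subseteq S,\ |T|\ge2}n^{-(w(T)-k)/(|T|-1)}.$$

**3.4. Affine spaces.** Let $I$ be a vector space of countably infinite dimension over $\mathbb F_3$, and let $G$ be its affine group. Finite affine subspaces are local, and a line $S$ is generic (Meshulam 1995). Since $c_V(S)=N(N-1)/6$ and all pairs are copies of one another,

$$p_S(V)N\asymp\sqrt N,\qquad q_S(V)N\asymp1.$$

## 4. RESULTS WHEN $Y=\{0,1\}$

### 4.1. Sufficient conditions for learning

**Theorem 1.** *Let $S$ be generic and $\varepsilon>0$. There is a constant $C$ such that the following holds for all large local $V$. If $S\in\dim_G\mathcal M$ and $m\ge Cp_S(V)N$, then, in every world indexed by $V$,*

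$$\mathbb P(\text{some empirical risk minimizer has excess risk}>\varepsilon)\le\exp(-\varepsilon^2m/4).$$

By Lemma 1(b), every fixed $\gamma>0$ eventually meets the condition on $m$. That special case is Pęski's Theorem 1, including his inequality (4.2).

### 4.2. Necessary conditions

A single family shows that the order of the sample size cannot be reduced, however ties are broken.

**Theorem 2.** *For every generic $S$ there is a family $\mathcal M^S$, with $S\in\dim_G\mathcal M^S$, that has the following property. Let $C\ge1$ and $\varepsilon=1/(64C)$. For all large local $V$, there is a world indexed by a copy of $V$ in which, for every $m\le Cp_S(V)N$,*

$$\mathbb P(\text{every empirical risk minimizer has excess risk}>\varepsilon)\ge1-\exp(-\varepsilon^2m/2).$$

Let $V_1,V_2,\dots$ be local sets such that each finite set has a copy in all but finitely many of them. Take sample sizes $1\le m_n\le|V_n|$. Call ERM *robustly consistent* if its excess risk tends to zero in probability, uniformly over the worlds indexed by copies of $V_n$.

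**Corollary 1.** *Let $S$ be generic. Under any rule for breaking ties, ERM is robustly consistent for every $\mathcal M$ with $S\in\dim_G\mathcal M$ if and only if*

$$\frac{m_n}{p_S(V_n)|V_n|}\longrightarrow\infty.$$

*Proof.* The denominator is at least 1. Divergence therefore implies $m_n\to\infty$, and Theorem 1 gives consistency. Otherwise the ratio is bounded by some $C\ge1$ along a subsequence. Along it, Theorem 2 eventually gives failure probability at least $1-\exp(-\varepsilon^2/2)$. ∎

### 4.3. Trimmed samples

Suppose the statistician knows the instances of the world before sampling. She can then choose a set $A\subseteq V$ and disregard the observations outside it.

**Theorem 3.** *Let $S$ be generic with $s\ge3$, and let $\varepsilon,\eta\in(0,1)$. The following holds for all large local $V$. For every $\mathcal M$ with $S\in\dim_G\mathcal M$ and every $\xi:V\to\Xi$, there is $A\subseteq V$ such that, for all outcomes $\omega$ and all $m\ge q_S(V)^{1-\eta}N$,*

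$$\mathbb P(\text{some minimizer of }\mathcal L_{Z\cap A}\text{ over }\mathcal M\text{ has excess risk}>\varepsilon)\le\exp(-\varepsilon^2m/4).$$

*If some model has zero risk, the same bound holds for ordinary ERM.*

The excess risk is still measured on all of $V$. In Example 3.4, ordinary ERM can need order $\sqrt N$ observations, while trimmed ERM needs only $N^\eta$ for any fixed $\eta>0$.

In general, $q_S(V)^{1-\eta}$ cannot be replaced by a constant multiple of $q_S(V)$. In Example 3.4, let $\mathcal M$ consist of the indicators of affine subspaces of $I$, and let $\omega\equiv1$. No line is shattered. If $m\le\log_3N$, the indicator of the affine span of $Z$ fits the sample perfectly and has excess risk at least $2/3$.

## 5. RESULTS WHEN $Y$ IS COMPACT

Let $(Y,d_Y)$ be a compact metric space and $l:Y\times Y\to[0,1]$ a continuous loss. Given $\xi$, a set $T$ is *$\delta$-shattered at $y$* if, for every $T'\subseteq T$, some model satisfies

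$$d_Y(\theta(i),y)\le\delta\ \text{ on }T',\qquad d_Y(\theta(i),y)\ge2\delta\ \text{ on }T\setminus T'.$$

Following Pęski, write $S\in\dim_{(G,\delta)}\mathcal M$ if no copy of $S$ is $\delta$-shattered at any $y$ under any $\xi$. Given $\varepsilon>0$, use uniform continuity to fix $\delta>0$ such that

$$d_Y(y,y')\le2\delta\quad\Longrightarrow\quad|l(y,y'')-l(y',y'')|\le\varepsilon/32\ \text{ for all }y''. \tag{5.1}$$

**Theorem 4.** *Let $S$ be generic and let $\varepsilon,\delta$ satisfy (5.1). There is a constant $C$, which may also depend on $Y$, such that the following holds for all large local $V$. Suppose that $S\in\dim_{(G,\delta)}\mathcal M$ and $m\ge Cp_S(V)N$. In every world indexed by $V$, with probability at least $1-\exp(-\varepsilon^2m/4)$, all $\theta\in\mathcal M$ satisfy*

$$R(\theta)-\inf_{\mathcal M}R\le\frac{\mathcal L_Z(\theta)-\inf_{\mathcal M}\mathcal L_Z}{m}+\varepsilon.$$

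This strengthens Pęski's Theorem 3 in the same way that Theorem 1 strengthens his binary result. Theorem 1 is the case $Y=\{0,1\}$, $\delta=1/3$.

## 6. APPLICATIONS: $Product_k$

Let $I$ be a product of $k\ge2$ infinite sets, each permuted separately. Let $V=[n]^k$ and $S=[d]^k$ with $d\ge2$. The set $S$ is generic (Erdős 1964; Pęski, Corollary 2). Put

$$\lambda=\frac{d^k-2}{k(d-1)}.$$

For finite $T\subseteq I$, let $w(T)$ be the sum of the sizes of its $k$ projections.

### 6.1. The two thresholds

**Proposition 1.** *We have $p_S(V)\asymp n^{-k(d-1)/(d^k-1)}$ and $q_S(V)\asymp n^{-1/\lambda}$. Moreover,*

$$|T|-1\le\lambda(w(T)-k)\quad\text{for all nonempty }T\subsetneq S. \tag{6.1}$$

*Proof.* For $T\subseteq S$, we have $c_V(T)\asymp n^{w(T)}$. If $|T|\ge2$ and its projections have sizes $a_1,\dots,a_k$, then

$$\frac{|T|-1}{w(T)-k}\le\psi(a):=\frac{a_1\cdots a_k-1}{\sum_j(a_j-1)}.$$

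The function $\psi$ is nondecreasing in each coordinate. Indeed, raising $a_1$ by one adds $b=a_2\cdots a_k$ to the numerator and 1 to the denominator. Also $\psi(a)\le b$, because $b-1\le b\sum_{j\ge2}(a_j-1)$. Thus $T=S$ has the largest ratio, which gives $p_S(V)$.

Inequality (6.1) is immediate if $T$ is a singleton or all $a_j=d$. In the other cases the ratio is at most

$$\psi(d-1,d,\dots,d)=\frac{(d^k-2)-(d^{k-1}-1)}{k(d-1)-1}.$$

This is at most $\lambda$ provided that $d^{k-1}-1\ge\lambda$. The latter follows from $k\ge2$ and

$$2(d-1)(d^{k-1}-1)-(d^k-2)=(d-2)(d^{k-1}-2)\ge0.$$

Finally, (6.1) shows that the first term of (2.1) determines the order of $q_S(V)$. ∎

### 6.2. Sharpness of Theorem 3

Call $F\subseteq I$ *closed* if no copy of $S$ has exactly $s-1$ points in $F$. Let $\mathcal M^{\mathrm{cl}}$ be the family of indicators of closed sets. It contains the constant 1, and $S\in\dim_G\mathcal M^{\mathrm{cl}}$.

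**Proposition 2.** *Let $\omega\equiv1$ and $\gamma\le n^{-1/\lambda-\eta}$, with $\eta>0$ fixed. With probability tending to one, some model in $\mathcal M^{\mathrm{cl}}$ has zero loss on $Z$ and risk $1-o(1)$.*

Such a model minimizes $\mathcal L_{Z\cap A}$ for every $A$. Hence the exponent in both assertions of Theorem 3 is optimal for boxes. We do not claim optimality for every $S$. The proof carries over to boxes the witness counting of Balogh, Bollobás, and Morris (2012) and Bartha and Kolesnik (2020).

*Proof.* Starting from $Z$, repeatedly add a point that completes a copy of $S$. No new coordinate values arise, so the process ends at a closed set $\bar Z\subseteq V$.

Keep the current set partitioned into blocks, initially singletons. When $x$ completes a copy $Q$, merge $x$ and the blocks $B_1,\dots,B_t$ that meet $Q\setminus\{x\}$ into one block $B$. We claim that every block satisfies

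$$|B\cap Z|\ge\lambda(w(B)-k)+1. \tag{6.2}$$

This holds initially. At a merger, the sets $T_j=B_j\cap Q$ partition $Q\setminus\{x\}$, and

$$w(B)\le w(Q)+\sum_j\big(w(B_j)-w(T_j)\big).$$

Using $\lambda(w(Q)-k)=s-2$, the induction hypothesis, and (6.1), we get

$$\lambda(w(B)-k)+1\le s-1+\sum_j\big(|B_j\cap Z|-|T_j|\big)=|B\cap Z|.$$

Fix an integer $w_0>k+k/(\eta\lambda)$. At a merger, $w(B)\le s\max_jw(B_j)$. So the first block with $w(B)\ge w_0$, if there is one, has $w(B)\le sw_0$. Any $t$ given points lie in $Z$ with probability at most $\gamma^t$. By (6.2) and a union bound over the projections, such a block arises with probability at most

$$\sum_{w=w_0}^{sw_0}O\big(n^w\gamma^{\lambda(w-k)}\big)=O\big(n^{k-\eta\lambda(w_0-k)}\big)=o(1).$$

Otherwise there are at most $m$ blocks, each with at most $w_0^k$ points. Then $|\bar Z|\le w_0^k\gamma N=o(N)$, and $\mathbf 1_{\bar Z}$ is the required model. ∎

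## 7. PROOFS

We use the standard bounded-difference inequality for samples without replacement. If exchanging one element of $Z$ changes $f(Z)$ by at most $c$, then, for $t>0$,

$$\mathbb P(f-\mathbb Ef\ge t)\le\exp\big(-2t^2/(mc^2)\big). \tag{7.1}$$

To see this, draw $Z$ one element at a time. Transposing two candidates for the next draw matches their completions so that the final sets differ by at most one exchange. Each increment of the Doob martingale therefore has conditional range at most $c$, and the Hoeffding–Azuma inequality applies.

### 7.1. Combinatorial result

Following Nenadov and Pham (2024), call a random subset $E$ of $V$ *$(p,K)$-spread* if

$$\mathbb P(T\subseteq E)\le Kp^{|T|-1}/N\quad\text{for all nonempty }T\subseteq V.$$

**Proposition 3.** *For each integer $r\ge2$, each $K\ge1$ and each $\alpha\in(0,1)$, there is $C$ with the following property. Let $p\ge1/N$ and $A\subseteq V$. Let $\mathcal F$ be a nonempty family of subsets of $A$, closed under taking subsets. Suppose that every $D\subseteq A$ with $|D|\ge\alpha N$ has a $(p,K)$-spread random $r$-element subset that never belongs to $\mathcal F$. If $m\ge CpN$, then*

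$$\mathbb E\max\{|F|:F\in\mathcal F,\ F\subseteq Z\}\le4\alpha m.$$

This is a standard type of consequence of the container method. Appendix B gives a full proof.

### 7.2. Proof of Theorems 1 and 4

Fix $\varepsilon,\delta$ as in (5.1). Choose $y_1,\dots,y_h$ so that every point of $Y$ is within $\delta$ of one of them. Given a world and $A\subseteq V$, let $\operatorname{vc}_j(Z)$ be the largest size of a subset of $Z\cap A$ that is $\delta$-shattered at $y_j$.

**Lemma 2.** *There is $\alpha\in(0,1)$, depending only on $\varepsilon$ and $h$, with the following property. Suppose that $\mathbb E\operatorname{vc}_j(Z)\le4\alpha m$ for all $j$, and fix $\theta^*\in\mathcal M$. With probability at least $1-\exp(-\varepsilon^2m/4)$, all $\theta\in\mathcal M$ satisfy*

$$\frac{\mathcal L_A(\theta)-\mathcal L_A(\theta^*)}{N}\le\frac{\mathcal L_{Z\cap A}(\theta)-\mathcal L_{Z\cap A}(\theta^*)}{m}+\frac{7\varepsilon}{8}. \tag{7.2}$$

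*Proof.* Let $\phi(x)$ be the binary entropy of $\min(x,1/2)$. It is concave and nondecreasing, tends to zero at zero, and satisfies $\sum_{t\le xm}\binom mt\le2^{m\phi(x)}$.

*Step 1: approximating the models on the sample.* We use the halving argument of Alon, Hanneke, Holzman, and Moran (2021). Fix $Z$ and $j$. Encode a model on $Z\cap A$ by writing 0 where $d_Y(\theta(i),y_j)\le\delta$, writing 1 where this distance is at least $2\delta$, and writing $*$ elsewhere.

For a set $\mathcal P$ of codes, let $\operatorname{sh}(\mathcal P)$ count the sets on which $\mathcal P$ realizes every binary configuration. This number is zero if $\mathcal P$ is empty, and at least one otherwise. Let $\mathcal P_{i,a}$ consist of the codes in $\mathcal P$ with value $a$ at $i$. Then

$$\operatorname{sh}(\mathcal P)\ge\operatorname{sh}(\mathcal P_{i,0})+\operatorname{sh}(\mathcal P_{i,1}).$$

Indeed, the sets counted on the right omit $i$, and if $T$ is counted twice, both $T$ and $T\cup\{i\}$ are counted on the left.

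Given $\theta$, start with the set $\mathcal P$ of all codes of models and visit the indices in a fixed order. At $i$, guess the value $a\in\{0,1\}$ with the larger $\operatorname{sh}(\mathcal P_{i,a})$, breaking ties by 0. If the code of $\theta$ has value $1-a$, record $1-a$ and replace $\mathcal P$ by $\mathcal P_{i,1-a}$. Otherwise record $a$ and keep $\mathcal P$.

The record agrees with the code of $\theta$ outside the stars. Each replacement retains that code and at least halves $\operatorname{sh}$, so there are at most $m\phi(\operatorname{vc}_j/m)$ replacements. Their positions determine the record. Hence there are at most $2^{m\phi(\phi(\operatorname{vc}_j/m))}$ records.

At each $i$, at least one of the $h$ records of $\theta$ is 0. Whenever the $j$th record is 0, we have $d_Y(\theta(i),y_j)<2\delta$. Thus there is a set $\mathcal T\subseteq Y^{Z\cap A}$ that approximates every model pointwise within $2\delta$ and satisfies

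$$\log|\mathcal T|\le m\sum_j\phi(\phi(\operatorname{vc}_j/m)). \tag{7.3}$$

*Step 2: the expected deviation.* Put

$$\Delta_\theta=\frac{\mathcal L_A(\theta)}N-\frac{\mathcal L_{Z\cap A}(\theta)}m,\qquad f_\theta(i)=\mathbf 1_A(i)\,l(\theta(i),\omega(i)).$$

Generate $Z$ by drawing $i_1,\dots,i_m$ independently and uniformly from $V$, then completing their set of values uniformly to an $m$-element set. Given $Z$, each $i_t$ is uniform on $Z$. With independent uniform signs $\sigma_t$, Jensen's inequality and symmetrization give

$$\mathbb E\sup_\theta\Delta_\theta\le\mathbb E\sup_\theta\left(\frac{\mathcal L_A(\theta)}N-\frac1m\sum_tf_\theta(i_t)\right)\le2\,\mathbb E\sup_\theta\frac1m\sum_t\sigma_tf_\theta(i_t).$$

For $M$ vectors $x\in[0,1]^m$, the expected maximum of $m^{-1}\sum_t\sigma_tx_t$ is at most $\sqrt{2\log M/m}$. (For this bound and for symmetrization, see Boucheron, Bousquet, and Lugosi 2005.) Apply it to the losses of the members of $\mathcal T$. By (5.1), (7.3), and concavity,

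$$\mathbb E\sup_\theta\Delta_\theta\le\frac{\varepsilon}{16}+2\sqrt{2h\,\phi(\phi(4\alpha))}\le\frac\varepsilon8$$

for sufficiently small $\alpha$.

*Step 3: concentration.* The variable $\sup_\theta\Delta_\theta-\Delta_{\theta^*}$ has mean at most $\varepsilon/8$. One exchange changes it by at most $2/m$. By (7.1), it exceeds $7\varepsilon/8$ with probability at most $\exp(-9\varepsilon^2m/32)\le\exp(-\varepsilon^2m/4)$. ∎

To prove Theorem 4, take $A=V$. Take $\alpha$ from Lemma 2 and the corresponding $\beta$ from Lemma 1(a).

By Lemma 1(c) and (1.1), a uniform copy $Q$ of $S$ in $V$ is $(p_S(V),2^s)$-spread. If $|D|\ge\alpha N$, conditioning on $Q\subseteq D$ gives a $(p_S(V),2^s/\beta)$-spread subset of $D$. This subset is never $\delta$-shattered.

For each $j$, Proposition 3 therefore applies to the family of sets that are $\delta$-shattered at $y_j$. It gives $\mathbb E\operatorname{vc}_j\le4\alpha m$ whenever $m\ge Cp_S(V)N$. Now apply (7.2) with a model $\theta^*$ of excess risk at most $\varepsilon/8$. This proves Theorem 4, and hence Theorem 1. ∎

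### 7.3. Proof of Theorem 2

*The family.* We first find $H\subseteq I$ such that every finite $J$ has a copy with exactly $\lfloor|J|/2\rfloor$ points in $H$.

Any finite $J$ has a copy disjoint from any given finite $J'$. Indeed, place both in a local $W$ with $|W|>|J||J'|$. A uniform copy of $J$ in $W$ meets $J'$ in $|J||J'|/|W|<1$ points on average.

Every finite set is a copy of one of the countably many subsets of the sets $I_n$. Choose pairwise disjoint copies of these subsets, one after another. Let $H$ consist of half the points of each, rounded down. Define

$$\mathcal M^S=\{0\}\cup\{\mathbf 1_{H\cup F}:F\subseteq I\setminus H\text{ is finite and contains no copy of }S\}.$$

These models ignore the observable characteristics.

Let $Q$ be a copy of $S$. If $Q$ misses $H$, no model is identically 1 on $Q$. Otherwise take $i\in Q\cap H$ and another point $i'\in Q$. No model has $\theta(i)=0$ and $\theta(i')=1$. Thus $S\in\dim_G\mathcal M^S$.

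*The world.* Take $V$ large enough that $\varepsilon N\ge2$ and $\operatorname{ex}(V,S)<\varepsilon N$. Replace it by a copy with $|V\cap H|=\lfloor N/2\rfloor$. Put $V_0=V\setminus H$, and split $V\cap H$ into $V_+$ and $V_-$ so that

$$2\varepsilon N\le|V_+|-|V_-|\le3\varepsilon N.$$

Let $\omega=0$ on $V_+$ and $\omega=1$ elsewhere. For every $J\subseteq V$,

$$\mathcal L_J(\mathbf 1_{H\cup F})-\mathcal L_J(0)=|J\cap V_+|-|J\cap V_-|-|J\cap F|.$$

Taking $J=V$ shows that every nonzero model has excess risk greater than $\varepsilon$. Taking $J=Z$ shows that the zero model is not an empirical risk minimizer whenever

$$f(Z):=\operatorname{ex}(Z\cap V_0,S)-|Z\cap V_+|+|Z\cap V_-|>0.$$

*The sample.* Let $T$ attain the maximum in (1.1). Put $t=|T|$ and $\rho=1/(4C)$. Keep each point of $Z\cap V_0$ independently with probability $\rho$, then delete one point from each surviving copy of $T$. What remains contains no copy of $S$. Since $\gamma\le Cp_S(V)$,

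$$\mathbb E\operatorname{ex}(Z\cap V_0,S)\ge\frac{\rho m}{2}-c_V(T)(\rho\gamma)^t=\rho m\left[\frac12-\left(\frac{\rho\gamma}{p_S(V)}\right)^{t-1}\right]\ge\frac{\rho m}{4}=4\varepsilon m.$$

Thus $\mathbb Ef\ge\varepsilon m$. One exchange changes $f$ by at most 2. Applying (7.1) to $-f$ gives $\mathbb P(f\le0)\le\exp(-\varepsilon^2m/2)$. ∎

### 7.4. Proof of Theorem 3

On a set where two models disagree everywhere, the omitted configurations can be linked together. This produces unshattered sets that can be better spread than the copies of $S$. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $S$ be generic with $s\ge3$, let $a\in(0,1)$, and let $L\ge3$ be an integer. Put $r=L(s-2)+2$. There is $K\ge1$ such that the following holds for all large local $V$ and all $\xi$. Suppose that $S\in\dim_G\mathcal M$ and that two models disagree at every point of a set $D\subseteq V$ with $|D|\ge aN$. Then $D$ has a $(q_S(V)^{1-1/L},K)$-spread random $r$-element subset that is never shattered.*

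Take $\alpha$ from Lemma 2 for binary outcomes. Call $D\subseteq V$ *inert* if $|D|\ge\alpha N$ and every two models disagree on at most $\varepsilon|D|/8$ of its points. Let $B$ be the union of a maximal collection of disjoint inert sets, and let $A=V\setminus B$. This choice does not involve the outcomes. For all $\omega$ and all $\theta,\theta^*\in\mathcal M$,

$$\mathcal L_B(\theta)-\mathcal L_B(\theta^*)\le\varepsilon N/8. \tag{7.4}$$

By maximality, no $D\subseteq A$ with $|D|\ge\alpha N$ is inert. Each such $D$ therefore has a subset of size at least $\alpha\varepsilon N/8$ on which two models disagree everywhere.

Apply Lemma 3 to these subsets, with $a=\alpha\varepsilon/8$ and $L\ge\max(3,2/\eta)$. The shattered subsets of $A$ then satisfy the hypothesis of Proposition 3 with $p=q_S(V)^{1-1/L}\ge1/N$. Moreover,

$$\frac{m}{pN}\ge q_S(V)^{-\eta/2}.$$

By Lemma 1(b), this exceeds the required constant for all large local $V$.

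Lemma 2 now applies with $\theta^*$ a minimizer of $R$. If $\theta$ minimizes $\mathcal L_{Z\cap A}$, then (7.2) and (7.4) give $R(\theta)-R(\theta^*)\le\varepsilon$.

Finally, if some model has zero risk, every empirical risk minimizer has zero loss on $Z$. It therefore also minimizes $\mathcal L_{Z\cap A}$. ∎

## APPENDIX A. PROOF OF LEMMA 1

Let $g$ be uniform in the finite group of permutations of $V$ induced by $G_V$. By locality, $g\cdot T$ is a uniform copy of $T$ in $V$ for every $T\subseteq V$. By transitivity, each $g\cdot i$ is uniform on $V$.

(a) Take $U$ from the definition of a generic set, at density $\alpha/2$. After replacing $U$ by a copy, assume $U\subseteq V$. Since $\mathbb E|D\cap g\cdot U|\ge\alpha|U|$, the intersection has size at least $\alpha|U|/2$ with probability at least $\alpha/2$. In that event, $g$ maps some copy of $S$ in $U$ into $D$. Hence

$$\frac\alpha2\le c_U(S)\,\frac{c_D(S)}{c_V(S)},$$

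and we may take $\beta=\alpha/(2c_U(S))$.

(b) Let $p=\min(1,p_S(V))$, and let $T$ attain the maximum in (1.1). Keep each point of $V$ with probability $p/2$, then delete one point from each surviving copy of $T$. This gives

$$\operatorname{ex}(V,S)\ge pN/2-c_V(T)(p/2)^{|T|}\ge pN/4.$$

By (a), $\operatorname{ex}(V,S)/N$ is arbitrarily small for large local $V$, so $p=p_S(V)<1$. In particular $N/c_V(S)<1$, which gives $q_S(V)\le p_S(V)$.

(c) The law of $Q$ is invariant under $G_V$. Thus all $c_V(T)$ copies of $T$ have the same probability of lying in $Q$. These probabilities sum to at most $2^s$, and to exactly $s$ when $T$ is a singleton. The last assertion is immediate. ∎

## APPENDIX B. PROOF OF PROPOSITION 3

### B.1. The algorithm

This part follows the proof of Theorem B of Campos and Samotij (2024). We take $C\ge2$, so $m\le N$ forces $p\le1/2$. Put

$$z=\frac p{1-p}\le2p,\qquad b=\frac1{Kr2^r}.$$

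For disjoint $F_0,D\subseteq A$, define

$$\Psi(F_0,D)=\sum_{J\subseteq D:\ F_0\cup J\in\mathcal F}z^{|J|}.$$

Call $i\in D$ *informative* if

$$\Psi(F_0\cup\{i\},D\setminus\{i\})\le(1-b)\,\Psi(F_0,D\setminus\{i\}).$$

Given $F\in\mathcal F$, start from $(F_0,D)=(\varnothing,A)$. While an informative index exists, take the first one in a fixed order. Remove it from $D$, and add it to $F_0$ if it lies in $F$.

Throughout, $F_0\subseteq F\subseteq F_0\cup D$, and so $\Psi\ge1$. Initially $\Psi\le(1+z)^N\le e^{2pN}$. No step increases $\Psi$, and each addition to $F_0$ multiplies it by at most $1-b$. At termination, therefore,

$$|F_0|\le2pN/b. \tag{B.1}$$

The final $F_0$ determines the answer to every query. It thus determines the final set $D=D(F_0)$.

### B.2. The remaining set is small

We show that $|D|<\alpha N$ at termination. Draw $J\subseteq D$ with probabilities proportional to the terms of $\Psi(F_0,D)$. No index is informative, so

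$$\mathbb P(i\in J)\ge\frac{(1-b)z}{1+(1-b)z}\ge(1-b)p\quad\text{for all }i\in D.$$

Because $\mathcal F$ is closed under subsets, the conditional probability that $i\in J$, given $J\setminus\{i\}$, is either 0 or $p$. Revealing the indices one at a time, we can therefore couple $J\subseteq J'$, where $J'$ contains each point of $D$ independently with probability $p$. Then

$$\mathbb E|J'\setminus J|\le bpN.$$

Suppose that $|D|\ge\alpha N$, and let $\nu$ be the law of the spread subset of $D$. Put

$$w_i=\sum_{E\ni i}\nu(E)\mathbf 1\{E\subseteq J'\}.$$

No set in the support of $\nu$ lies in $J$, since $J\in\mathcal F$. Hence

$$\sum_E\nu(E)\mathbf 1\{E\subseteq J'\}\le\sum_{i\in J'\setminus J}w_i.$$

Taking expectations and applying the Cauchy–Schwarz inequality gives $p^{2r}\le bpN\sum_i\mathbb Ew_i^2$. On the other hand, the spread condition gives

$$\sum_i\mathbb Ew_i^2=\sum_{E,E'}\nu(E)\nu(E')\,|E\cap E'|\,p^{2r-|E\cap E'|}\le\sum_{t=1}^rt\binom rt\frac{Kp^{t-1}}N\,p^{2r-t}=\frac{Kr2^{r-1}p^{2r}}{pN}.$$

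Together these yield $1\le bKr2^{r-1}=1/2$, a contradiction.

### B.3. Union bound

Choose $\kappa\in(0,\alpha]$ with $\kappa\log(e/\kappa)\le\alpha^2$. Take $C\ge2/(b\kappa)$ large enough that $e^{-\alpha^2C}\le\alpha$. By (B.1), $|F_0|\le\kappa m$.

If $F\subseteq Z$ and $|F|>3\alpha m$, then $F_0\subseteq Z$ and $|Z\cap D(F_0)|\ge2\alpha m$. For a fixed $F_0$, the first event has probability at most $\gamma^{|F_0|}$.

Conditionally on that event, $Z\setminus F_0$ is a uniform sample from $V\setminus F_0$, and $|Z\cap D(F_0)|$ has mean at most $\gamma|D(F_0)|\le\alpha m$. By (7.1), the second event has conditional probability at most $e^{-2\alpha^2m}$. Also,

$$\sum_{t\le\kappa m}\binom Nt\gamma^t\le\sum_{t\le\kappa m}\frac{m^t}{t!}\le(e/\kappa)^{\kappa m}\le e^{\alpha^2m}.$$

So the maximum in the proposition exceeds $3\alpha m$ with probability at most $e^{-\alpha^2m}$. This is at most $\alpha$, because $m\ge CpN\ge C$. The maximum never exceeds $m$, so its mean is at most $4\alpha m$. ∎

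## APPENDIX C. PROOF OF LEMMA 3

Write $q=q_S(V)$ and $c=c_V(S)$. By Lemma 1(b), we may assume that $q$ is smaller than any prescribed positive constant. For a uniform copy $Q$ of $S$, Lemma 1(c) and (2.1) give

$$\mathbb P(T\subseteq Q)\le2^sq^{|T|-1}/N\qquad(1\le|T|\le s-1), \tag{C.1}$$

$$\mathbb P(T\subseteq Q\mid x\in Q)\le2^sq^{\min(|T|,\,s-2)}\qquad(x\notin T). \tag{C.2}$$

### C.1. Chains

Swapping the labels 0 and 1 at an index does not affect shattering. We may therefore assume that the two given models are constantly 0 and constantly 1 on $D$.

For each copy $Q\subseteq D$ of $S$, fix a configuration $\tau_Q\in\{0,1\}^Q$ that no model realizes. It is not constant, so we can fix $u(Q),v(Q)\in Q$ with

$$\tau_Q(u(Q))=1,\qquad\tau_Q(v(Q))=0.$$

A *chain* is a sequence $(x_0,Q_1,x_1,\dots,Q_L,x_L)$ in which each $Q_j$ is a copy of $S$ in $V$, and $x_{j-1},x_j$ are distinct points of $Q_j$. It is *good* if:

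1. $Q_j\subseteq D$, $u(Q_j)=x_{j-1}$ and $v(Q_j)=x_j$ for every $j$;
2. $Q_j\cap(Q_1\cup\dots\cup Q_{j-1})=\{x_{j-1}\}$ for every $j\ge2$.

For a good chain, define

$$E=(Q_1\cup\dots\cup Q_L)\setminus\{x_1,\dots,x_{L-1}\}.$$

This set has $r$ points and is partitioned by the sets $E\cap Q_j$.

The set $E$ is not shattered. To see this, suppose that a model $\theta$ agrees with $\tau_{Q_j}$ on $E\cap Q_j$ for every $j$. Then $\theta(x_0)=1$. If $\theta(x_{j-1})=1$, then $\theta$ agrees with $\tau_{Q_j}$ on $Q_j\setminus\{x_j\}$, which forces $\theta(x_j)=1$. By induction, $\theta(x_L)=1$. But $x_L\in E$ and $\tau_{Q_L}(x_L)=0$, a contradiction.

### C.2. Many chains are good

Draw $x_0$ uniformly from $V$. At step $j$, draw $Q_j$ uniformly among the copies containing $x_{j-1}$, and draw $x_j$ uniformly from $Q_j\setminus\{x_{j-1}\}$.

Each point lies in exactly $sc/N$ copies, so this procedure gives a uniformly random chain. Its law is invariant under reversal, and each $x_j$ and each $Q_j$ is uniformly distributed.

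Take $\beta$ from Lemma 1(a) at density $a/(2L)$. Put $W_0=D$ and

$$W_{j+1}=\{x\in W_j:\text{at least }\beta c/N\text{ copies }Q\subseteq W_j\text{ have }u(Q)=x\}.$$

Counting each copy $Q$ at $u(Q)$ shows that $W_j\setminus W_{j+1}$ contains fewer than $\beta c$ copies of $S$. It therefore has fewer than $aN/(2L)$ points. Hence $|W_L|\ge aN/2$.

Suppose that $x_{j-1}\in W_{L-j+1}$. With conditional probability at least $\beta/s^2$, the next step has $Q_j\subseteq W_{L-j}$, $u(Q_j)=x_{j-1}$ and $x_j=v(Q_j)$. Thus condition 1 holds with probability at least

$$2\kappa:=\frac a2\left(\frac\beta{s^2}\right)^L.$$

Given the past, (C.2) shows that each earlier point other than $x_{j-1}$ lies in $Q_j$ with probability at most $2^sq$. Condition 2 therefore fails with probability at most $L^2s2^sq$, which is at most $\kappa$ for large local $V$. So the chain is good with probability at least $\kappa$.

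### C.3. Spread

Fix $T\subseteq V$ with $1\le t=|T|\le r$. If the chain is good and $T\subseteq E$, then $T$ has a partition into possibly empty sets $T_1,\dots,T_L$ for which all the following events occur:

$$\mathcal A_1=\{T_1\subseteq Q_1\setminus\{x_1\}\},\qquad\mathcal A_L=\{T_L\subseteq Q_L\setminus\{x_{L-1}\}\},$$

$$\mathcal A_j=\{T_j\subseteq Q_j\setminus\{x_{j-1},x_j\}\}\quad(1<j<L).$$

There are at most $L^r$ partitions. Fix one and put $t_j=|T_j|$. We may assume that $t_1,t_L\le s-1$ and that $t_j\le s-2$ for the other $j$. We claim that, for the unconditioned chain,

$$\mathbb P(\mathcal A_1\cap\dots\cap\mathcal A_L)\le2^{sL}q^{(1-1/L)(t-1)}/N. \tag{C.3}$$

Expose the chain from the left. Apply (C.1) to the first nonempty part and (C.2) to each later part, noting that for $j\ge2$ the event $\mathcal A_j$ fails if $x_{j-1}\in T_j$. This gives

$$\mathbb P(\mathcal A_1\cap\dots\cap\mathcal A_j)\le2^{sj}q^{t_1+\dots+t_j-1}/N, \tag{C.4}$$

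provided that $t_1+\dots+t_j\ge1$ and that either $j<L$ or $t_L\le s-2$. By reversal, the analogous bound holds from the right. There are three cases.

*Case 1: $t_1\le s-2$ or $t_L\le s-2$.* Inequality (C.4) or its reversal bounds the probability by $2^{sL}q^{t-1}/N$, which implies (C.3).

*Case 2: $t_1=t_L=s-1$, and $t_j\le s-3$ for some $1<j<L$.* Let $\mathcal A_<$ and $\mathcal A_>$ be the intersections of the events before and after $\mathcal A_j$. Let $t_<$ and $t_>$ be the corresponding sums of part sizes. By the Markov property, the probability in (C.3) equals

$$\sum_{x\ne x'}\mathbb P(\mathcal A_<,\ x_{j-1}=x)\ \mathbb P(\mathcal A_j,\ x_j=x'\mid x_{j-1}=x)\ \mathbb P(\mathcal A_>\mid x_j=x').$$

The middle factor vanishes if $x$ or $x'$ lies in $T_j$. Otherwise it is at most $2^sq^{t_j+1}$, by (C.2) applied to $T_j\cup\{x'\}$. Since $x_j$ is uniform, the last factors sum over $x'$ to $N\,\mathbb P(\mathcal A_>)$. Using (C.4) from both ends, we bound the whole sum by

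$$\frac{2^{s(j-1)}q^{t_<-1}}N\cdot2^sq^{t_j+1}\cdot2^{s(L-j)}q^{t_>-1}=\frac{2^{sL}q^{t-1}}N.$$

Again (C.3) follows.

*Case 3: every part has its largest possible size.* Then $t=r$. Exposure from the left loses one factor of $q$ at the last step and gives the bound $2^{sL}q^{r-2}/N$. Since $r-1\ge L$, we have $r-2\ge(1-1/L)(r-1)$, and (C.3) follows.

Finally, sum (C.3) over the partitions and condition on the chain being good. The resulting random set $E$ lies in $D$, is never shattered, and is $(q^{1-1/L},K)$-spread with $K=L^r2^{sL}/\kappa$. ∎
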